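# For slow synapses, the adiabatic response function of LIF neurons misses $|\zeta(1/2)|/\sqrt\pi$ spikes per burst

Claude

*Autonomous unpublished manuscript*

In sampling-based models of cortical computation, a neuron encodes a probability as the fraction of time it spends refractory [1]. Building such models from leaky integrate-and-fire (LIF) neurons therefore requires their *response function* under synaptically filtered noise [2,3]. In the diffusion approximation, with a constant effective membrane time constant $\tau^{\rm eff}$, the membrane potential $u$ follows an *Ornstein-Uhlenbeck (OU)* effective potential $X$ with mean $\bar u$, standard deviation $\sigma$ and correlation time $\tau^{\rm syn}$. We measure time in units of $\tau^{\rm syn}$, and voltage in units of $\sigma$ from the threshold $\vartheta$:

$$
\epsilon\,\dot u=X-u,\qquad dX=(\mu-X)\,dt+\sqrt2\,dB,\qquad \epsilon=\frac{\tau^{\rm eff}}{\tau^{\rm syn}},\quad \mu=\frac{\bar u-\vartheta}{\sigma}. \tag{1}
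$$

When $u$ reaches $0$, the neuron spikes and $u$ is held at the reset value $-D<0$ for a time $r=\tau^{\rm ref}/\tau^{\rm syn}$. The response function is the firing rate $\nu$ in a *stationary state*, in which $u$ and the spike train are jointly stationary with $X$ and do not anticipate $B$. The density of $X$ is $f(x)=\phi(x-\mu)$, where $\phi$ and $\Phi$ denote the standard normal density and distribution function.

For fast synapses, both the limiting rate and its first correction are known. The correction shifts threshold and reset by an amount proportional to $|\zeta(1/2)|$, with $\zeta$ the Riemann zeta function [4,5], and it has been extended to include refractoriness [6].

For slow synapses, Moreno-Bote and Parga [7,8] obtained the limiting rate by an *adiabatic approximation*, which averages the rate for constant input over $f$:

$$
\nu_{\rm ad}=\int_0^\infty\frac{f(x)}{T(x)}\,dx,\qquad T(x)=r+\epsilon\ln\Big(1+\frac Dx\Big). \tag{2}
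$$

They also give corrections in $1/\tau^{\rm syn}$ for weak noise around a suprathreshold mean. A Fredholm formulation is available for general time constants [9]. To our knowledge, however, the first correction to (2) is unknown for an input of fixed variance, which keeps crossing the threshold.

Petrovici et al. [2,3] observed that (2) fails in the *high-conductance state (HCS)*, because the input moves while the neuron is refractory. They split the spike train into bursts and quiescent periods and evaluate the resulting recursion numerically. They treat the rise from reset to threshold quasistatically. In [3], they also correct the quiescent periods by carrying over the fast-synapse expansion with the two time constants exchanged.

Their decomposition suggests a question: how many spikes does the adiabatic theory miss *per burst*? Here, we show that for slow synapses the answer is a number that depends on no parameter. It persists even without a refractory period, and it yields the first two corrections to (2).

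The central observation is that the rise from reset acts as additional refractoriness. When $X$ is near threshold, the membrane catches up with it only after the *dead time*

$$
\Delta=r+\frac\epsilon2\ln\frac1\epsilon ,
$$

which is much longer than $\epsilon$. Near the ends of a burst, the neuron thus reads its input at intervals $\Delta$ and sees a Gaussian random walk. Between bursts, its membrane moves like an integrated OU process. Each mode has a classical boundary correction, and both happen to involve $\zeta(1/2)$. We define a burst as a maximal run of spikes separated by at most $\Delta$, and denote the rate of bursts by $\nu_{\rm b}$.

**Theorem.** *Fix $D>0$ and let $\mu$ range over a bounded set. Let $\epsilon>0$ and $r\ge0$ tend to zero, with no condition on their ratio. Then, uniformly over stationary states of (1),*

$$
\nu_{\rm b}=(1+o(1))\,\frac{\phi(\mu)}{\sqrt\Delta}, \tag{3}
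$$

$$
\nu=\nu_{\rm ad}+\frac{|\zeta(1/2)|\,\phi(\mu)}{\sqrt\Delta}\left[\frac1{\sqrt\pi}-(1+o(1))\sqrt{\frac\epsilon\Delta}+O(\Delta^{1/4})\right]. \tag{4}
$$

*In particular, $(\nu-\nu_{\rm ad})/\nu_{\rm b}\to|\zeta(1/2)|/\sqrt\pi=0.8239\ldots$*

If $\tau^{\rm syn}\to\infty$ at fixed $\tau^{\rm eff}$ and $\tau^{\rm ref}$, then $\Delta^{1/4}=o(\sqrt{\epsilon/\Delta})$, so both displayed corrections dominate the remainder.

To prove the theorem, we construct a function of the input whose integral over one interspike interval has mean almost exactly $1$. Its stationary average is then almost exactly the firing rate. The values of the two boundary constants are taken from the literature, at (7) and in Lemma 1. Throughout,

$$
a=\sqrt\Delta,\qquad \eta=\frac\epsilon\Delta\le\frac{2}{\ln(1/\epsilon)},\qquad y=\frac xa,\qquad \ell=|\zeta(1/2)|.
$$

We take $\epsilon$ and $r$ sufficiently small. The positive constants $C$ and $\gamma$ may change from line to line, but do not depend on $\epsilon$, $r$ or $x$.

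We first record some properties of $T$. It is decreasing, and

$$
\kappa(x):=-\frac{xT'(x)}{T(x)}=\frac{\epsilon D}{(x+D)T(x)}\le1,
$$

so $xT(x)$ is increasing. Moreover, $T(x)-\Delta=\epsilon\ln(\sqrt\epsilon+D\sqrt\eta/y)$. We have

$$
\frac\Delta2\le T(a)\le\Delta,\qquad T(x)\ge\frac{\Delta}{2(1+y)},\qquad \kappa(x)\le6\eta\sqrt y\quad(y\ge1). \tag{5}
$$

Only the last bound needs an argument. It holds whenever $T(x)\ge\Delta/6$, and hence for all $y\ge 1$ if $r\ge\Delta/2$. If $r<\Delta/2$, then $\Delta<\epsilon\ln(1/\epsilon)$. In that case $T(x)\ge\Delta/6$ for $x\le\epsilon^{1/5}$, while $\eta\sqrt y\ge1\ge\kappa$ for $x>\epsilon^{1/5}$.

At a spike, $\dot u\ge0$ and hence $X\ge0$. Let $\lambda(dx)$ be the rate of spikes at which $X\in dx$, so that $\lambda$ has total mass $\nu$. Let $P_x$ be the law of the process after a spike at time $0$ with $X_0=x$, and let $\tau$ be the time of the next spike. Let $Q_x$ be the corresponding law for the driftless input $dX=\sqrt2\,dB$.

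For a measure $h$, put $A^h_t=\int L^b_t\,h(db)$, where $L_t^b$ is the occupation density of $X$ at level $b$. For a function $h$ this is $\int_0^th(X_s)\,ds$. The Itô-Tanaka formula reads $W(X_t)-W(X_0)=\int_0^tW'(X)\,dX+A_t^{W''}$.

Since the free membrane potential exceeds $0$ infinitely often, the interspike intervals of a stationary state cover the time axis. The exchange formula of Palm calculus [10] and the strong Markov property therefore give

$$
\int f\,dh=\int E^P_x\big[A^h_\tau\big]\,\lambda(dx) \tag{6}
$$

for $h\ge0$, and for signed $h$ with $\int f\,d|h|<\infty$.

The bursting mode determines our choice of $h$. Let $S_n$ be a random walk with $N(0,2)$ increments. For $y\ge0$, let $J$ be the first $n$ with $y+S_n<0$, and set $V(y)=y+E|y+S_J|$. The continuity correction of Chernoff and Siegmund [11–13], with the exponential error bound from renewal theory [14], states that

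$$
V(0)=1,\qquad V(y)=y+\frac{\ell}{\sqrt\pi}+O(e^{-\gamma y}). \tag{7}
$$

Conditioning on the first step gives $V(y)=E[V(y+S_1);\,y+S_1\ge0]$. Differentiating the Gaussian kernel shows that $V'-1$ and $V''$ are also $O(e^{-\gamma y})$.

Define $W_1(y)=\int_0^{y^+}V$ and $W_2(y)=V(y^+)-1$, where $y^+=\max(y,0)$. For $y\ge0$,

$$
EW_1(y+S_1)-W_1(y)=1,\qquad EW_2(y+S_1)-W_2(y)=\Pr(y+S_1<0). \tag{8}
$$

The second identity restates the first-step equation. In the first, that equation shows that the left side has derivative zero, and (7) shows that it tends to $1$ as $y\to\infty$.

Let $h_1$ and $h_2$ be the distributional second derivatives in $x$ of $W_1(x/a)$ and $W_2(x/a)$, and put

$$
g=\frac{\mathbf 1_{x>0}}{T(x)},\qquad h_0=\frac{\mathbf 1_{x>0}}{\Delta},\qquad k=h_1-h_0-\ell\sqrt\eta\,h_2 .
$$

Both $|k|$ and $|h_2|$ are bounded by $C(\delta_0/a+e^{-\gamma y}h_0)$. The total masses of $k$ and $h_2$ are $\ell(\pi^{-1/2}-\sqrt\eta)/a$ and $1/a$. We introduce the counting errors for spikes and for bursts,

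$$
Z=A_\tau^{g+k}-1,\qquad Z'=A_\tau^{h_2}-\mathbf 1_{\tau>\Delta}.
$$

We will see below that $\nu<\infty$. Since $f$ is Lipschitz, (6) then yields

$$
\begin{aligned}
\nu&=\nu_{\rm ad}+\frac{\ell f(0)}a\Big(\frac1{\sqrt\pi}-\sqrt\eta\Big)+O(1)-\int E_x^PZ\,d\lambda,\\
\nu_{\rm b}&=\frac{f(0)}a+O(1)-\int E^P_xZ'\,d\lambda .
\end{aligned} \tag{9}
$$

It remains to bound the two integrals. The first lemma describes the input at the end of a quiescent period. It is stated for driftless input in terms of the lag $v=X-u$, with time in units of $\epsilon$ and voltage in units of $\sqrt\epsilon$.

**Lemma 1.** *Let $du=v\,dt$, $dv=-v\,dt+\sqrt2\,dB$ and $X=u+v$, with $u_0<0$. Let $\tau$ be the first zero of $u$. Then $EX_\tau^2\le C(1+v_0^2)$. Moreover, $EX_\tau\to\ell$ as $X_0\to-\infty$, uniformly in $|v_0|<|X_0|$.*

*Proof.* Let $\tau'$ be the first zero of $v$ at or after $\tau$. The process $X$ is a Brownian motion, and $\tau'-\tau$ has finite conditional mean. Hence $X_\tau=E[X_{\tau'}\mid\mathcal F_\tau]$, and it suffices to treat $X_{\tau'}=u_{\tau'}$. Because $u$ is monotone between zeros of $v$, the time $\tau'$ is the first zero of $v$ at which $u\ge0$.

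Let $s$ be the first zero of $v$. Then $E(X_s-X_0)^2=2Es\le C\ln(2+|v_0|)$. If $X_s\ge0$, then $\tau'=s$. Otherwise, $X_{\tau'}$ is the overshoot over $0$ of a Lévy process started at $X_s$, namely $u$ read at the inverse local time of $v$ at zero.

This Lévy process is symmetric and non-lattice, and it has all moments, since its jumps are areas of OU excursions. Its ladder height process therefore has all moments [15]. By renewal theory, the overshoot has a second moment bounded uniformly in the starting point, and it converges in law as that point recedes [16]. Its mean thus converges to some number $\ell'$.

Since $X_0<v_0$, we obtain $EX_{\tau'}^2\le C+E(X_s^+)^2\le C(1+v_0^2)$. In the stated limit, $X_s\to-\infty$ in probability, and $EX_s^+\le E(X_s-X_0)^2/|X_0|\to0$. Hence $EX_\tau\to\ell'$.

Finally, $\psi(u,v)=E_{u,v}X_\tau-u-v$ solves $\psi_{vv}-v\psi_v+v\psi_u=0$ for $u<0$ and vanishes for $u=0$, $v>0$. As $u\to-\infty$, it equals $\ell'-u-v+o(1)$. This is the Milne problem for the Kramers equation, and $\ell'$ is its extrapolation length, which is $-\zeta(1/2)=\ell$ [17,18]. ∎

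The second lemma limits how much the input can do above threshold without causing a spike.

**Lemma 2.** *For every fixed $q\ge1$, all $x\geq0$ and all $b\ge0$, under both $P_x$ and $Q_x$, the time $\tau$ is finite and*

$$
\Big\|\int_0^\tau\mathbf 1_{X_t>0}\,dt\Big\|_q\le C\Delta,\qquad \|L^b_\tau\|_q\le Ca,\qquad\Big\|\sup_{t\le\tau}X_t\Big\|_q\le Ca(1+y).
$$

*Consequently, $\|Z\|_4+\|Z'\|_4\le C(1+y)$.*

*Proof.* Cover the times at which $X\ge0$ by *trials* $[s_i,s_i+\Delta]$, where $s_1=0$ and $s_{i+1}=\inf\{t\ge s_i+\Delta:X_t\ge0\}$. Within a trial, $X_{s_i+t}=e^{-t}X_{s_i}+\xi_i(t)$, with the factor $e^{-t}$ omitted under $Q_x$. The paths $\xi_i$ are i.i.d., and $\sup|\xi_i|/a$ has bounded moments of every order.

Call a trial successful if $\xi_i\ge-a$ throughout and $\xi_i(\Delta)\ge3a$. This has probability at least some $p_0>0$. A run of $j+1$ successes keeps $X\ge a$ for a time $j\Delta$.

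Fix a large $m$. From $-b$, the input reaches $-z<-b$ before $0$ with probability at most $Cb/z$. This follows from the scale density, which is constant under $Q_x$ and equals $e^{(x-\mu)^2/2}$ under $P_x$. Hence $X$ falls below $-n^m$ before $s_{n+1}$ with probability at most $Cn^{1-m}$.

If it does not, then $u\ge-D-n^m$ up to that time. An input of at least $a$ then causes a spike within

$$
r+\epsilon\ln\big(1+(D+n^m)/a\big)\le\Delta\big(1+\eta\ln(1+D+n^m)\big).
$$

A run with $j=\lceil1+\eta\ln(1+D+n^m)\rceil$ therefore suffices. For small $\eta$, we have $p_0^{j+1}\ge\gamma n^{-1/2}$. The number $N$ of trials begun before $\tau$ thus satisfies

$$
\Pr(N>n)\le Cn^{1-m}+(1-\gamma n^{-1/2})^{\lfloor n/(j+1)\rfloor}\le Cn^{1-m}.
$$

The time spent above threshold is at most $N\Delta$. Both $L_\tau^b$ and $\sup X-x$ are bounded by sums over $i\le N$ of terms with $L^{2q}$ norm at most $Ca$. For the local times, this follows from Kac's moment formula and the bound $C/\sqrt t$ on the transition density. By Hölder's inequality, such a sum has $L^q$ norm at most $Ca\sum_i\Pr(N\ge i)^{1/(2q)}\le Ca$. The final claim follows from (5) and the bounds on $|k|$ and $|h_2|$. ∎

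Well above threshold, the quasistatic description is accurate, because its first-order error has mean zero.

**Lemma 3.** *Let $w(x)=1+(\eta y^{-3/2}+e^{-\gamma y})/\Delta$. For $y\ge1$,*

$$
|E^Q_xZ|+E^Q_xZ^2+E^P_xZ^2\le C\,T(x)\,w(x),
$$

*and the same holds for $Z'$.*

*Proof.* Write $T=T(x)\le\Delta$ and $\kappa=\kappa(x)$. Put

$$
\xi_t=X_t-x,\qquad \omega=\sup_{t\le2T}|\xi_t|/x,\qquad G=\{\omega\le1/2\}.
$$

Under both laws, Gaussian maximal estimates give $E\omega^2\le CT(1+x^{-2})$ and $\Pr(G^c)\le Ce^{-\gamma y^2}$.

On $[x/2,3x/2]$, we have $|T'|\le4\kappa T/x$ and $|g''|\le C\kappa/(Tx^2)$. On $G$, comparison with constant inputs gives

$$
\tfrac23T\le T(x+x\omega)\le\tau\le T(x-x\omega)\le2T,\qquad|\tau-T|\le4\kappa T\omega\le4\epsilon\omega. \tag{10}
$$

The threshold condition is $\int_r^\tau e^{(s-r)/\epsilon}X_s\,ds=\epsilon D$. Subtracting the same condition for the constant input $x$ gives

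$$
\epsilon\big(e^{(\tau-T)/\epsilon}-1\big)=-\frac1{x+D}\int_r^\tau e^{(s-r)/\epsilon}\xi_s\,ds .
$$

By (10), replacing the left side by $\tau-T$ and the upper limit by $T$ costs $O(\kappa T\omega^2)$. Expanding $g$ around $x$, we find on $G$ that

$$
A^g_\tau-1=\Lambda+O(\kappa\omega^2),\qquad
\Lambda=\frac\kappa{xT}\int_0^T\xi_s\,ds-\frac1{T(x+D)}\int_r^Te^{(s-r)/\epsilon}\xi_s\,ds .
$$

Here $|\Lambda|\le2\kappa\omega$ always, and $E^Q_x\Lambda=0$.

On $G$, we also have $|A^k_\tau|+|A^{h_2}_\tau|\le Ce^{-\gamma y}$, and $\tau\le T(a)\le\Delta$ if $y\ge2$. By Lemma 2 and the Cauchy-Schwarz inequality, $G^c$ contributes at most $Ce^{-\gamma y}$. All the quantities in the lemma are therefore at most $C\kappa T(1+x^{-2})+Ce^{-\gamma y}$. The claim follows from (5), after decreasing $\gamma$. ∎

Near threshold, both modes contribute. The term $-\ell\sqrt\eta\,h_2$ in $k$ was chosen so that their leading errors cancel.

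**Lemma 4.** *Uniformly in $y\ge0$,*

$$
|E^Q_xZ|\le o(\sqrt\eta)\,e^{-y^2/4}+C\eta^{7/10}(1+y)^4,\qquad|E_x^QZ'|\le C\eta^{2/5}(1+y)^4 .
$$

*Proof.* All expectations refer to $Q_x$. Let $W(x)=W_1(x/a)-\ell\sqrt\eta\,W_2(x/a)$ and $h=W''$. Then $|h|\le C(\delta_0/a+h_0)$, and

$$
Z=A^{g-h_0}_\tau+(A^h_\Delta-1)+(A^h_\tau-A^h_\Delta). \tag{11}
$$

For the first term, (5) and the formula for $T-\Delta$ give, for $z>0$,

$$
|g-h_0|(az)\le\frac{C\eta}\Delta(1+z)\big(\ln(1/\eta)+|\ln z|\big).
$$

We use the local time bound of Lemma 2 for $z<1$ and its other two bounds for $z\ge1$. This gives $E|A_\tau^{g-h_0}|\le C\eta\ln(1/\eta)(1+y)^2$.

For the second term, the Itô-Tanaka formula and (8) give exactly

$$
EA^h_\Delta-1=-\ell\sqrt\eta\;Q_x(X_\Delta<0). \tag{12}
$$

For the third term, consider first the event $\{\tau\le\Delta\}$. Put $\chi=\sup_{t\le\Delta}X_t/a$ and $t_0=\Delta(1-2\eta\ln(1/\eta))$. If $\chi\le1/\eta$, then $\tau\ge T(a/\eta)\ge t_0$. The density of $X_t$ is at most $C/a$ for $t\ge t_0$. Hence

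$$
E\big[|A^h_\tau-A^h_\Delta|;\,\tau\le\Delta\big]\le E\big[A^{|h|}_\Delta-A^{|h|}_{t_0}\big]+\eta E\big[\chi A_\Delta^{|h|}\big]\le C\eta\ln(1/\eta)(1+y). \tag{13}
$$

On $\{\tau>\Delta\}$, we solve (1) and use $e^{-(\Delta-r)/\epsilon}=\sqrt\epsilon$ to obtain

$$
X_\Delta-u_\Delta=\sqrt\epsilon\,v,\qquad v:=D+X_r+\epsilon^{-1/2}\int_r^\Delta e^{-(\Delta-s)/\epsilon}\,dX_s .
$$

In particular, $X_\Delta<\sqrt\epsilon\,v$ on this event. The variable $v$ is defined on the whole probability space, and $\|v\|_4\le C(1+y)$.

By optional stopping, which Lemma 2 justifies, the conditional mean of the third term on $\{\tau>\Delta\}$ is

$$
M=E[W(X_\tau)\mid\mathcal F_\Delta]-W(X_\Delta).
$$

The function $W$ vanishes on the negative half-line, and $W(az)=z+O(\sqrt\eta\,z+z^2)$ for $z\ge0$. Lemma 1 therefore gives $|M|\le C\sqrt\eta\,(1+v^2)$.

Let $F$ be the event that $\chi>1/\eta$, or $|v|>\eta^{-1/10}$, or $|X_t|\le a\eta^{2/5}$ for some $t\in[t_0,\Delta]$. Then

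$$
Q_x(F)\le C\eta^{2/5}(1+y)^4. \tag{14}
$$

The first two cases follow from Markov's inequality. For the third, $X_{t_0}$ has density at most $C/a$, and the subsequent oscillation is independent of it and has mean $O(a\sqrt{\eta\ln(1/\eta)})$. By the Cauchy-Schwarz inequality, the event $F\cap\{\tau>\Delta\}$ contributes at most $C\eta^{7/10}(1+y)^4$ to the third term.

Outside $F$, the events $\{\tau>\Delta\}$ and $\{X_\Delta<0\}$ coincide. Indeed, if $X_\Delta>0$, then $X_\Delta>a\eta^{2/5}=\sqrt\epsilon\,\eta^{-1/10}\ge\sqrt\epsilon\,v$, which forces $\tau\le\Delta$. If $X_\Delta<0$, then $X$ is negative throughout $[t_0,\Delta]$, so no spike occurs there, and none occurs before $t_0$.

In the latter case, $X_\Delta/\sqrt\epsilon<-\eta^{-1/10}\le-|v|$, and Lemma 1 gives $M=(\ell+o(1))\sqrt\eta$ uniformly. Together with (13) and (14), this shows that

$$
E[A^h_\tau-A^h_\Delta]=(\ell+o(1))\sqrt\eta\;Q_x(X_\Delta<0)+O\big(\eta^{7/10}(1+y)^4\big).
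$$

The leading part cancels (12). Since $Q_x(X_\Delta<0)\le e^{-y^2/4}$, the bound for $Z$ follows.

For $Z'$, (8) gives $EA_\Delta^{h_2}=Q_x(X_\Delta<0)$, which differs from $Q_x(\tau>\Delta)$ by at most $Q_x(F)$. The estimate (13) and the bound on $|M|$ also hold with $h_2$ and $W_2(\cdot/a)$ in place of $h$ and $W$. Hence $|E[A_\tau^{h_2}-A_\Delta^{h_2}]|\le C\sqrt\eta\,(1+y)^2$, which completes the proof. ∎

*Proof of the theorem.* We first bound $\lambda$ by means of (6). Choose a large constant $y_0$, so that $P_x(G)\ge1/2$ for $y\ge y_0$. Let $Y\ge y_0$ and let $\psi\ge0$ be nonincreasing. Applying (6) to the function $\psi(2x/3)\mathbf 1_{x\ge Ya/2}$ and using (10), we obtain

$$
\int_{y\ge Y}T\psi\,d\lambda\le3\int_{Ya/2}^\infty\psi(2x/3)f(x)\,dx. \tag{15}
$$

For $y\le y_0$, with probability at least $1/2$ we have $|X|\le2y_0a$ on $[0,\Delta]$, and then $\tau\ge T(2y_0a)\ge\Delta/C$. Applying (6) to $\mathbf 1_{|x|\le2y_0a}$ gives $\lambda[0,y_0a]\le C/a$. For $y\ge y_0$, (10) gives $E^P_xA^g_\tau\ge1/6$, so (6) with $h=g$ shows that $\nu<\infty$.

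Taking $\psi=\mathbf 1_{x\le Ya}$ in (15) with lower limit $y_0$, and then $\psi=w$ with lower limit $Y$, we find

$$
\lambda[0,Ya]\le\frac{CY^2}a,\qquad\int_{y\ge Y}Tw\,d\lambda\le C+\frac{C(\eta+e^{-\gamma Y})}a. \tag{16}
$$

In particular, $\int e^{-y^2/4}\,d\lambda\le C/a$.

Now let $Y=\ln^2(1/\eta)$. We use Lemma 4 for $y<Y$ and Lemma 3 for $y\ge Y$. By (16),

$$
\int|E^Q_xZ|\,d\lambda\le\frac{o(\sqrt\eta)}a+C,\qquad\int|E_x^QZ'|\,d\lambda\le\frac{o(1)}a. \tag{17}
$$

It remains to restore the drift. By Girsanov's theorem, the relative entropy of $P_x$ with respect to $Q_x$ on $\mathcal F_\tau$ is at most

$$
K_x=\tfrac14E^P_x\int_0^\tau(\mu-X_t)^2\,dt .
$$

Identity (6) gives $\int K_x\,d\lambda=1/4$. Relative entropy dominates the squared Hellinger distance $\int(\sqrt{dP_x}-\sqrt{dQ_x})^2$, so

$$
|E^P_xZ-E^Q_xZ|^2\le2K_x\,\big(E^P_xZ^2+E^Q_xZ^2\big).
$$

By Lemma 2 for $y\le y_0$, Lemma 3 for $y>y_0$, and (16), the last factor has $\lambda$-integral at most $C/a$. The Cauchy-Schwarz inequality now yields

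$$
\int|E^P_xZ-E^Q_xZ|\,d\lambda\le Ca^{-1/2}, \tag{18}
$$

and likewise for $Z'$. Inserting (17) and (18) into (9) proves (3) and (4). ∎

In the HCS, the theorem locates the midpoint of the activation function $p(z=1)=r\nu$, a quantity that is obtained by fitting in [3].

**Corollary 1.** *If $r\to0$ and $\epsilon=o(r^{3/2})$, then, for fixed $D$ and uniformly for bounded $\mu$,*

$$
p(z=1)=\Phi\left(\frac{\bar u-\vartheta}\sigma+\frac{|\zeta(1/2)|}{\sqrt\pi}\sqrt{\frac{\tau^{\rm ref}}{\tau^{\rm syn}}}\right)+o(\sqrt r).
$$

*Proof.* Here $\Delta/r\to1$, and

$$
0\le\Phi(\mu)-r\nu_{\rm ad}\le\frac\epsilon r\int_0^\infty\ln(1+D/x)f(x)\,dx=o(\sqrt r).
$$

Multiply (4) by $r$ and compare with the Taylor expansion of $\Phi$. ∎

To first order, refractoriness therefore translates the activation function and preserves its symmetry, in agreement with the symmetric shape reported in [2]. The sign of the correction also has a consequence outside the HCS.

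**Corollary 2.** *Fix $\tau^{\rm eff}>0$, $\tau^{\rm ref}\ge0$, $\sigma$, $\bar u$, the threshold and the reset. In physical units, $\nu_{\rm ad}$ does not depend on $\tau^{\rm syn}$, and as $\tau^{\rm syn}\to\infty$,*

$$
\nu-\nu_{\rm ad}\sim|\zeta(1/2)|\,\phi(\mu)\sqrt{\frac{2}{\pi\,\tau^{\rm eff}\tau^{\rm syn}\ln(\tau^{\rm syn}/\tau^{\rm eff})}} .
$$

*If $\bar u<\vartheta$, the stationary rate is not monotone in $\tau^{\rm syn}$: it tends to $0$ as $\tau^{\rm syn}\to0$, and it approaches $\nu_{\rm ad}>0$ from above as $\tau^{\rm syn}\to\infty$.*

*Proof.* The first claim is (4). For the second, measure time in units of $\tau^{\rm eff}$ and put

$$
U_t=\int_{-\infty}^te^{s-t}(X_s-\mu)\,ds,\qquad U^*_t=\sup_{s\le t}e^{s-t}|U_s| .
$$

As $\tau^{\rm syn}\to0$, we have $\|U_0\|_2\to0$. The identity $\frac d{ds}(e^{2s}U_s^2)=2e^{2s}U_s(X_s-\mu)$ gives $E(U_0^*)^2\le\|U_0\|_2\to0$.

Let $m=\min(|\mu|,D)$. Solving for $u$ since the last reset shows that $u_t\le-m+2U_t^*$. Every interspike interval contains an ascent of $u$ from $-m/2$ to $0$. Hence

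$$
\frac{\nu m}2\le E\big[\,|X_0-u_0|;\ u_0>-m/2\,\big]\le C\Pr(U_0^*>m/4)^{1/2}\to0. \qquad ∎
$$

Equation (4) gives slow synapses a counterpart to the fast-synapse correction of [4,5]. Its two terms belong to the two modes distinguished in [2]: discrete reading of the input during bursts raises the rate, and membrane filtering between bursts lowers it. The result is asymptotic and gives no numerical error bound at $\tau^{\rm ref}\approx\tau^{\rm syn}$.

Without refractoriness, the two terms differ only by a factor of order $\sqrt{\ln(\tau^{\rm syn}/\tau^{\rm eff})}$, and they formally cancel at $\tau^{\rm syn}/\tau^{\rm eff}=e^{2\pi}\approx535$. This suggests, although we have not proved it, that the accuracy of the adiabatic formula at moderate time constants owes something to a cancellation. A refractory period much longer than $\tau^{\rm eff}$, as used for neural sampling, removes that cancellation.
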